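# Which hardness results for optimal planning survive functional equivalence of planning domain models?

Claude

*Autonomous unpublished manuscript*

## Abstract

Functionally equivalent planning domain models connect the same pairs of states, but they may count steps differently. We ask whether the difficulty of optimal planning belongs to the reach set or to the operators chosen to describe it. We study unit-cost STRIPS models with inequality preconditions, allow no new predicates, and assume P ≠ NP.

On their usual problem classes, Blocksworld, Depots, Elevator, Logistics, Satellite and Zenotravel have equivalent models in which shortest plans can be found in polynomial time. Visitall, on arbitrary maps with arbitrary initially visited cells, has none. Every equivalent model is at least as hard to approximate as the metric travelling salesman problem, and this bound is tight. If at least half of the cells are unvisited, Visitall has equivalent models with approximation ratios arbitrarily close to one, yet no single model has an approximation scheme. We also decide, for fourteen competition domains, whether a tractable equivalent model exists.

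## 1. Introduction

A planning domain can be modelled in many ways, and the choice affects how well planners perform. Shrinah, Long and Eder (2021) proposed *functional equivalence* as a correctness criterion for reformulation: two models must have the same reach set for every set of objects. Their tool, D-VAL, discards macro operators because macros add nothing to the reach set. Their definition deliberately leaves aside how efficiently a model can be solved.

Complexity results for planning benchmarks fix one set of operators. The statement that optimal planning in Blocksworld is NP-hard concerns one of infinitely many models with the same reach set. This suggests a question:

> *When optimal planning is hard in a domain model, is it hard in every functionally equivalent model?*

Plans translate between equivalent models with a constant change in length. Hence the existence of a constant-factor approximation depends only on the reach set. Assuming P ≠ NP, we show that three behaviours occur among the domains that have such an approximation.

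1. **The hardness can disappear.** Six benchmarks with NP-hard optimal planning become tractable on their usual problems once a fixed finite set of macros is added.
2. **The hardness can persist exactly.** For Visitall on arbitrary maps, with some cells already visited, the best ratio over all equivalent models equals the approximation threshold of metric TSP. If the maps exclude a fixed induced subgraph $H$, this remains true unless $H$ is a disjoint union of paths. In that case a tractable model exists.
3. **There can be no best model.** When at least half of the cells are unvisited, every model of Visitall is strictly outperformed by another equivalent model.

Long routes are not the only source of persistent hardness. We give a one-operator example in which each goal is a single action away. We also consider the converse question for untyped domains, taking all pairs in the reach set as problems. One added macro makes optimal planning NP-hard, unless all predicates have arity at most one or plan lengths are bounded.

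Throughout, a plan is measured in the model that produces it. A shortest plan in a reformulated model need not expand to a shortest plan in the original one. Our reformulations may use inequality preconditions, but they introduce no predicates, constants or action costs.

### 1.1 Paper overview

Section 2 discusses related work and Section 3 fixes the formalism. Sections 4 and 5 define the intrinsic ratio of a reach set and the resulting types of domains. Section 6 outlines the method. Section 7 states the theorems, and Section 8 applies them to the benchmarks. Section 9 gives a worked example and Section 10 concludes. The proofs are in the appendices.

## 2. Related work

Shrinah et al. (2021) developed functional equivalence from the weak equivalence of Shoeeb and McCluskey (2011). They relate it to *accuracy* in the sense of McCluskey, Vaquero and Vallati (2017), and separate it from *operationality*. We ask how far the first constrains the second. We use their definition, but none of their theorems.

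The closest results classify optimal and approximate planning in individual benchmarks (Gupta & Nau, 1992; Helmert, 2003, 2008; Helmert, Mattmüller, & Röger, 2006). Each concerns one set of operators. Our lower bounds hold for all operator sets with a given reach set, and our upper bounds show that six known hardness results cannot be strengthened in this way. We are not aware of earlier work on this question.

Adding macros (Botea et al., 2005) and removing redundant operators (Haslum & Jonsson, 2000) are established ways to speed up search. Jonsson (2009) obtains tractability with macros that are computed for each problem and represent plans of the original model. Our macros are fixed for the whole domain and cost one step each. The plans behind our positive results are well known. They achieve goals one at a time, as in Chen and Giménez (2007), or dismantle and rebuild towers, as in Slaney and Thiébaux (2001). Our observation is that suitable equivalent models make these plans exactly optimal.

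Lemma 2 is the planning counterpart of two familiar facts. Datalog programs can be compared on the body of a single rule (Sagiv, 1988), and changing the finite generating set of a group changes word length by a bounded factor. Word length has also been related to travelling salesman and Steiner tree problems for particular generating sets (Parry, 1992; Myasnikov et al., 2010). Our setting has an additional difficulty, because an operator may require a particular configuration of distant objects.

## 3. Preliminaries

A *domain model* $D=(P,O)$ has finitely many predicates and operators, possibly typed, and no constants. An operator has parameters, precondition atoms, inequalities between parameters, add effects and delete effects. An action is a ground instance of an operator. If its preconditions hold in a state $s$, it produces
$$\gamma(s,a)=(s\setminus Del(a))\cup Add(a).$$
We extend $\gamma$ to sequences. An atom is *over* a set $X$ of objects if all its arguments lie in $X$, so nullary atoms are over every set. An action reads and changes only atoms over its own arguments.

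The *reach set* $\Gamma(D,Obj)$ contains the pairs $(s,t)$ of states over $Obj$ such that some sequence of actions, possibly empty, leads from $s$ to $t$. Models $D$ and $M$ are *functionally equivalent*, written $D\equiv M$, if after renaming predicates
$$\Gamma(D,Obj)=\Gamma(M,Obj)\qquad\text{for every finite set }Obj.$$
We assume that the renaming has been carried out.

An equivalent model need not contain the original operators. For example, an operator that replaces $p(x)$ by $q(x)$ is equivalent to one that does so for two possibly equal objects.

Shrinah et al. exclude inequalities and require delete effects to be preconditions. Our language is larger, so our bounds on all equivalent models cover theirs. Our macro constructions use the larger language, except in Section 9.

### 3.1 Consolidating a sequence of actions

Let $u$ be a state over $X$, and let $\pi$ be a nonempty sequence of actions over $X$ that is applicable in $u$. The operator $\mathrm{macro}(u,\pi)$ treats the objects of $X$ as pairwise distinct parameters.

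- Its preconditions are $u$.
- Its add effects are $\gamma(u,\pi)\setminus u$.
- Its delete effects are the atoms whose last occurrence as an effect in $\pi$ is a deletion. Within one action, deletions precede additions.

Unless stated otherwise, $X$ is the set of arguments of $\pi$. There are then only finitely many macros of each length, up to renaming.

## 4. The definition of the intrinsic ratio

A *problem* consists of objects, an initial state and a set of goal literals. Let $\mathcal P$ be a class of problems solvable in $D$. The model is fixed and the problem is the input.

**Definition 4.1.** $D$ is *tractable* on $\mathcal P$ if a polynomial-time algorithm finds a shortest plan for every problem in $\mathcal P$.

**Definition 4.2.** The *ratio* $r(D,\mathcal P)$ is the infimum of the numbers $\alpha\ge1$ for which a polynomial-time algorithm always finds a plan at most $\alpha$ times as long as a shortest one. It is infinite if there is no such number.

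**Definition 4.3.** The *intrinsic ratio* is
$$r^*(D,\mathcal P)=\inf_{M\equiv D} r(M,\mathcal P).$$

The intrinsic ratio depends only on the reach sets and the problem class. We write $\tau$ for the infimum of the polynomial-time approximation ratios of metric TSP.

We assume P ≠ NP from now on. Then $1<\tau\le 3/2$ (Karpinski & Schmied, 2015; Christofides, 1976).

## 5. The types of planning domain models

On a given problem class, a model has exactly one of four types, and equivalent models have the same type.

| Type | Meaning |
|---|---|
| *Soft* | Some equivalent model is tractable. |
| *Vanishing* | No equivalent model is tractable, but $r^*=1$. |
| *Firm* | $1<r^*<\infty$. |
| *Inapproximable* | $r^*=\infty$. |

We will show that all four types occur.

## 6. The road map

To show that a domain is soft, we identify work that every plan must do. We then add macros that absorb the remaining work, while performing at most one unit of the necessary work each.

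Lower bounds need a different approach, because the operators of an equivalent model $M$ are unknown. We proceed in three steps.

**First step.** Choose a measure of progress, and take an action of $M$ that makes the most progress in any state of a suitable family. This bounds the length of plans from below.

**Second step.** Build a copy of the state that enables this action into the hard instance. The planner can then use the best action repeatedly, so the lower bound is nearly attained.

**Third step.** Prevent the copy from making the instance easier. In routing problems we put it in a dead end. In the one-operator example we protect it with goals.

The unknown efficiency of $M$ appears in both bounds and cancels. The approximation gap of the original combinatorial problem remains.

## 7. Theorems

Two lemmas, proved in Appendix A, are used throughout.

**Lemma 1 (Macro Lemma).** *Every applicable instance of $\mathrm{macro}(u,\pi)$ has the same result as the corresponding copy of $\pi$. Hence adding macros preserves functional equivalence.*

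**Lemma 2 (Plan Translation Lemma).** *If $D\equiv M$, there is a constant $c$ with the following property. In any state, an applicable action of either model has the same result as at most $c$ actions of the other that use only its arguments. These actions can be found in polynomial time. In particular, $r(D,\mathcal P)$ is finite if and only if $r(M,\mathcal P)$ is.*

### 7.1 Benchmark Softening Theorem

We use the competition STRIPS operators and the following problem classes. Initial states satisfy the usual invariants, and goals are consistent.

| Domain | Initial state | Goals |
|---|---|---|
| Blocksworld | Towers and an empty hand | `on` atoms forming towers |
| Depots | Towers on pallets, a truck, and a free hoist at every place | Towers based on pallets |
| Elevator | Totally ordered floors and waiting passengers | Passengers served |
| Logistics | An airplane, a truck and an airport in every city, and unloaded packages | Package locations |
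| Satellite | Instruments off, power available, and for each requested mode an instrument that can be calibrated | Images and directions |
| Zenotravel | An aircraft, at least two fuel levels, and people in cities | Locations of people and aircraft |

Optimal planning is NP-hard in all six original models (Gupta & Nau, 1992; Helmert, 2003, 2008).

**Theorem 1 (Benchmark Softening Theorem).** *Each of these six domains becomes tractable on its problem class after the addition of finitely many macros.*

The proof is in Appendix B.

### 7.2 Routing Dichotomy Theorem

The Visitall model $V$ has one operator. It moves a robot to an adjacent cell and marks that cell as visited. A *Visitall problem* has a connected undirected map and one robot. Any set of cells that includes the robot's cell may be visited initially, and the goal is to have every cell visited. Let $\mathcal V_H$ be the class of problems whose maps have no induced copy of the graph $H$.

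**Theorem 2 (Routing Dichotomy Theorem).**

1. *If $H$ is a disjoint union of paths, then $V$ is soft on $\mathcal V_H$.*
2. *For every other $H$,*
$$r^*(V,\mathcal V_H)=r(V,\mathcal V_H)=\tau .$$
*The same equalities hold on the class of all Visitall problems.*
3. *Driverlog, on arbitrary connected road and footpath maps, has intrinsic ratio at least $\tau$.*

Thus, in the second case, no reformulation improves on the original operator. The theorem rests on the next lemma. For a connected weighted graph $G$ with at least two vertices, a *tour* is a closed walk through all vertices. We write $\mathrm{tsp}(G)$ for the least weight of a tour and $w(G)$ for the total edge weight.

**Lemma 3 (Corridor Lemma).** *Suppose that $H$ is not a disjoint union of paths and that $M\equiv V$. There is an integer $m\ge1$ such that, for every $\eta>0$ and every sufficiently large integer $L$, the following holds with $\Lambda=L^2/m$. From a graph $G$ with positive integer weights written in unary, one can construct in polynomial time a problem $I\in\mathcal V_H$ such that:*

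*(a) $I$ has an $M$-plan with at most $(1+\eta)\Lambda\,\mathrm{tsp}(G)$ actions;*

*(b) an $M$-plan with $T$ actions yields, in polynomial time, a tour of weight at most $(1+\eta)T/\Lambda$;*

*(c) $I$ has at most $3m\Lambda\,w(G)$ cells.*

The lemma and the theorem are proved in Appendix C.

### 7.3 No Best Model Theorem

Let $\mathcal V_{1/2}$ contain the Visitall problems in which at least half of the cells are initially unvisited. Macros can make revisiting cells very cheap, but they cannot make it free.

**Theorem 3 (No Best Model Theorem).** *We have $r^*(V,\mathcal V_{1/2})=1$, whereas $r(M,\mathcal V_{1/2})>1$ for every $M\equiv V$.*

The proof is in Appendix D.

### 7.4 Ticket Theorem

The Ticket domain has tickets, items and one operator.

```
(:action redeem
 :parameters (?t - ticket ?x ?y ?z - item)
 :precondition (and (unused ?t) (lists ?t ?x ?y ?z)
                    (open ?x) (open ?y) (open ?z))
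 :effect (and (done ?x) (done ?y) (done ?z) (not (unused ?t))
              (not (open ?x)) (not (open ?y)) (not (open ?z))))
```

A state is *legal* if each ticket lists exactly one ordered triple of distinct items, and each item is either open or done but not both. A goal requires some *wanted* items to be done and some *protected* tickets to remain unused. An unused ticket that is not protected is *free*.

The class $\mathcal T$ contains the problems with a legal initial state in which every wanted item is open and has a *private* ticket. This is a free ticket that lists the item together with two open, unwanted items that appear on no other free ticket. Each wanted item can therefore be handled by one action, independently of the others.

**Theorem 4 (Ticket Theorem).** *The Ticket domain satisfies $1<r^*\le3$ on $\mathcal T$.*

The proof is in Appendix E.

### 7.5 Single Macro Hardening Theorem

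The last theorem determines when a reach set guarantees tractability. Let $\mathcal A(D)$ contain one problem for each pair $(s,t)$ in a reach set of $D$. Its initial state is $s$, and its goal specifies $t$ completely. These states need not satisfy any invariant.

**Theorem 5 (Single Macro Hardening Theorem).** *Let $D$ be untyped. If all predicates have arity at most one, or shortest plans on $\mathcal A(D)$ have bounded length, then every equivalent model is tractable on $\mathcal A(D)$. Otherwise, adding one macro to $D$ makes optimal planning on $\mathcal A(D)$ NP-hard.*

The proof is in Appendix F.

## 8. Classifying the competition domains

We use the problem classes of Section 7 where they are given. Grid is taken on rectangular grids with arbitrary locks and keys, and Rovers on arbitrary maps. For the remaining domains we use the solvable problems in the classes of Helmert (2003).

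**Corollary 6.** *The following classification holds.*

| Domains | Tractable equivalent model | Intrinsic ratio |
|---|---|---|
| Gripper, Movie | The original model | $1$ |
| Blocksworld, Depots, Elevator, Logistics, Satellite, Zenotravel | The original model with macros | $1$ |
| Driverlog | None | At least $\tau$ |
| FreeCell, Grid, Mystery, Mystery′, Rovers | None | $\infty$ |

The middle two rows are new. The outer rows combine Lemma 2 with known results and standard reductions, as shown in Appendix G.

## 9. Worked example

Elevator is one of the domains on which D-VAL was evaluated. Regard each passenger as an arc from an origin floor to a different destination floor, and let the lift start at an unused floor. The floors visited only once must induce an acyclic graph. Minimising lift movements therefore amounts to finding a minimum feedback vertex set (Helmert, 2003).

Now add this operator, together with the analogous `down-board`, `up-depart` and `down-depart`.

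```
(:action up-board
 :parameters (?f1 ?f2 - floor ?p - passenger)
 :precondition (and (lift-at ?f1) (above ?f1 ?f2) (origin ?p ?f2))
 :effect (and (lift-at ?f2) (boarded ?p) (not (lift-at ?f1))))
```

Each new operator is the exact composition of two old ones, in every state and under every binding. The new model is thus functionally equivalent to Elevator, within the original language of Shrinah et al.

Every action adds at most one `boarded` or `served` atom, so serving $n$ waiting passengers takes at least $2n$ actions. Serving them one after another takes exactly $2n$. The feedback vertex set has disappeared from the objective. Removing the four macros leaves the reach set unchanged and restores NP-hardness.

## 10. Conclusions and future work

Functional equivalence preserves constant-factor approximability, but it does not preserve the tractability of optimal planning. In six standard benchmarks, NP-hardness comes from the choice of operators. In the routing problems studied here it comes from the reach set, and for Visitall we determined the best possible ratio in terms of metric TSP.

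Several questions remain. Our Visitall lower bounds use initially visited cells, so they do not cover problems in which only the starting cell is visited. We do not know the exact intrinsic ratio of Driverlog. We have also not determined whether Blocksworld remains soft in the narrower language of Shrinah et al.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Since the parameters are distinct, an instance merely renames $u$ and $\pi$. Preconditions are positive, so $\pi$ is applicable in every state $s\supseteq u$.

Let $A$ contain the atoms whose last occurrence as an effect is an addition. Then $\gamma(s,\pi)=(s\setminus Del)\cup A$. The add effects of the macro are $A\setminus u$, and $A\cap u\subseteq s\setminus Del$. The two results are therefore equal. ∎

**Proof of Lemma 2.** Let $a$ be applicable in $s$, and let $X$ be its set of arguments. Restrict $s$ and $\gamma(s,a)$ to the atoms over $X$. The resulting pair lies in $\Gamma(D,X)=\Gamma(M,X)$, so the other model connects it using only the objects of $X$.

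The size of $X$ is bounded. Hence only finitely many such pairs exist up to renaming, and we can tabulate a plan for each. Let $c$ bound their lengths. The tabulated plan is applicable in $s$ and changes only atoms over $X$, so it produces $\gamma(s,a)$.

Translating plans in both directions turns an $\alpha$-approximation for one model into a $c^2\alpha$-approximation for the other. ∎

## Appendix B. Proof of Theorem 1

### B.1 Counting goals

**Lemma 4.** *Let $Q$ be a set of predicates and $b$ a constant. Suppose that all goals in $\mathcal P$ are $Q$-atoms, and that every operator adds at most one $Q$-atom. Suppose also that one can find in polynomial time a plan divided into segments, one for each initially false goal. Each segment has at most $b$ actions, and its last state contains at most one $Q$-atom absent from its first state. Then finitely many macros make $D$ tractable on $\mathcal P$.*

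**Proof.** Add all macros of length at most $b$ that have at most one $Q$-atom among their add effects. No action of the new model achieves two goals. The number of initially false goals is therefore a lower bound on plan length.

Each segment is an instance of one added macro: take $u$ to be its first state restricted to its arguments. Hence the bound is attained. ∎

We apply the lemma with $b=15$, omitting movements whose two endpoints coincide.

**Elevator.** Take $Q=\{\texttt{served}\}$. For each passenger, move to the origin, board, move to the destination and depart.

**Logistics.** Take $Q=\{\texttt{at}\}$. A package needs at most three legs, by truck, airplane and truck. For each leg, fetch the vehicle, load, move, unload and return the vehicle to where it was. The only new `at` atom is the goal of the package.

**Zenotravel.** Take $Q=\{\texttt{at}\}$. For each person, fetch an aircraft, board, fly, debark and return the aircraft, refuelling before a flight when necessary. Afterwards, each aircraft goal takes one flight and at most one refuelling.

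**Satellite.** Take $Q=\{\texttt{have\_image},\texttt{pointing}\}$. For each image, switch on a suitable instrument, turn to its calibration target, calibrate, turn, take the image, turn back to the initial direction and switch off. Afterwards, each pointing goal takes one turn.

### B.2 Blocksworld and Depots

We refer to crates as blocks. An action is *counted* if it is `stack` or `unstack` in Blocksworld, or `lift` or `drop` in Depots. Add all macros of length at most three that contain at most one counted action.

Define a block to be *misplaced* if one of the following holds initially:

- the goal puts it on something that it is not on;
- the goal puts another block on the block or pallet directly beneath it;
- it rests on a misplaced block.

By induction on this definition, every plan picks up every misplaced block. Let $B$ be the number of misplaced blocks that initially rest on a block or pallet, plus the number that the goal puts on a block or pallet. The former each need a counted removal, and the latter each need a counted placement. So every original plan has at least $B$ counted actions. By Lemma 1, every plan of the new model has at least $B$ actions.

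To attain this bound, first remove the misplaced blocks from the top downwards. Use `unstack, put-down` in Blocksworld, where blocks already on the table need no action. Use `drive, lift, load` with a single truck in Depots.

Then complete the goal towers from the bottom upwards, using `pick-up, stack` or `drive, unload, drop`. Whenever a block is placed, its support is already in its final position. In Depots this uses the assumption that goal towers are based on pallets. The support is also clear, because any block initially on it was misplaced.

Blocks that are not misplaced already satisfy their goals. The plan consists of exactly $B$ macros. ∎

## Appendix C. Proof of Theorem 2

### C.1 Proof of Lemma 3

Let $k\ge2$ bound the number of parameters in $M$, and let $c$ be given by Lemma 2. Consider an action of $M$ that changes a state with one robot. By Lemma 2, it acts as a walk among its own arguments. This walk stays in the robot's component of the subgraph induced by those arguments. In particular, any two cells of the walk are at distance less than $k$.

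**Networks.** Let $h\ge3$ be the number of vertices of $H$. A *network* consists of disjoint *junctions* joined by *corridors*. A corridor is a path of at least $h$ edges between two different junctions, whose interior cells have no other neighbours. The form of a junction depends on $H$.

- If $H$ contains a cycle, a junction is a single cell. Every cycle in a network then has more than $h$ edges.
- Otherwise $H$ is a forest with a vertex of degree at least three, so it has an induced claw $K_{1,3}$. A junction is then a clique with one cell for each incident corridor. Networks have no induced claw.

In both cases, networks have no induced copy of $H$. A *network state* has a connected network as its map, one robot on a visited cell, and arbitrary marks elsewhere.

**The fastest action.** The robot's position is *plain* if it lies in a corridor, more than $k$ edges from both ends, and all cells within distance $k$ are visited. Let $m$ be the greatest distance by which one action of $M$ moves the robot from a plain position, over all network states.

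We have $m<k$. To see that $m\ge1$, apply Lemma 2 to a single move from a plain position. The first action of its translation that changes the state moves the robot.

Fix a state $s_0$ and an action $a_0$ that attain $m$. The *annex* is a copy of the map and marks of $s_0$, without the robot.

*Claim. Suppose that a network state contains the unchanged annex as an induced part, and that the robot is at a plain position in a corridor disjoint from it. Then one action moves the robot $m$ cells in either chosen direction.*

Split the arguments of $a_0$ into the robot's component $C$ and the remainder $R$. The set $C$ is a visited subpath within distance less than $k$ of the robot, and no edge joins $C$ to $R$. Map $C$ into the current corridor with the desired orientation, matching the robot's positions. Map $R$ to its copy in the annex. No edge joins the two images, so this is an isomorphism of the restricted states. The corresponding instance of the operator proves the claim.

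**The instance.** Let $L>\max(4k,h)$, and choose a root in $G$. Take $L$ copies of $G$ and identify their roots. Replace each vertex by a junction, and each edge $e$ by a corridor of $Lw(e)$ edges. Call the common junction *home*.

Join home to a junction of the annex by one further corridor of $h$ edges, adding a cell to each of the two junctions in the clique case. Outside the annex, mark every cell as visited except one cell in each non-home junction of the copies. The robot starts at home.

The resulting problem $I$ has at most $2L^2w(G)$ cells plus a constant. This proves (c) for large $L$.

**The upper bound.** Follow an optimal tour in each copy, and finally visit the annex. To cross a corridor, make $k+1$ single moves, use the claim while the position is plain, and finish with at most $k$ single moves. At most two more moves deal with the next junction.

Each single move costs at most $c$ actions, and an optimal tour traverses at most $\mathrm{tsp}(G)$ edges. The plan therefore has length at most
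$$L\,\mathrm{tsp}(G)\left(\frac Lm+c(2k+3)\right)+K_0,$$
where $K_0$ is independent of $G$ and $L$. This proves (a) for large $L$.

**The lower bound.** Expand a given $M$-plan into a walk using Lemma 2. A *crossing* is a part of this walk that runs through the interior of a corridor from one end to the other. We consider only the corridors in the $L$ copies.

Number the cells of a crossed corridor $0,\dots,\ell$ in the direction of the crossing, where $\ell=Lw(e)$. The action containing the first move of the crossing ends at a position below $k$. The action containing the last move starts at a position above $\ell-k$. Call the actions between these two *inner*. Different crossings have disjoint sets of inner actions.

Put
$$\psi(p)=\min\{\max\{p,2k\},\ \ell-2k\}.$$
The inner actions take $\psi$ from $2k$ to $\ell-2k$. One that starts within distance $k$ of an end leaves $\psi$ unchanged. Any other starts at a plain position and increases $\psi$ by at most $m$. Hence the crossing has at least
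$$\frac{\ell-4k}{m}\ \ge\ \frac{(L-4k)\,w(e)}{m}\tag{1}$$
inner actions.

Each copy can be entered and left only through home, and all its junctions must be reached. Its crossings therefore form a walk in $G$ that starts at the root and covers all vertices. This walk is closed for all but at most one copy. Output the lightest of these tours, and let $W$ be its weight. By (1), for large $L$,
$$\text{number of inner actions}\ \ge\ \frac{(L-1)(L-4k)}{m}\,W\ \ge\ \frac{\Lambda W}{1+\eta}.\tag{2}$$
This proves (b). ∎

### C.2 Proof of Parts 1 and 2

A disjoint union of paths with $h$ vertices is an induced subgraph of the path with $2h$ vertices. Shortest paths are induced, so in Part 1 they have fewer than $2h$ edges. Repeatedly walk along a shortest path to a nearest unvisited cell. Each such segment visits exactly one new cell, and Lemma 4 applies with $Q=\{\texttt{visited}\}$.

For Part 2, take a metric TSP instance with $n$ points and largest distance $\Delta$. Replace each distance $d$ by $\lceil nd/(\eta\Delta)\rceil$. For fixed $\eta$, these weights can be written in unary. Rounding increases the scaled optimum by at most a factor $1+\eta$.

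By Lemma 3, an $\alpha$-approximation for any $M\equiv V$ now gives a $(1+\eta)^3\alpha$-approximation for metric TSP. Since $\eta$ is arbitrary, $r(M,\mathcal V_H)\ge\tau$.

Conversely, Traub, Vygen and Zenklusen (2020) show that a polynomial-time $\alpha$-approximation for metric TSP gives one with ratio $\alpha+\varepsilon$ for the path version with prescribed endpoints, for every $\varepsilon>0$. Apply it to the shortest-path metric on the robot's cell and the unvisited cells, trying every final cell. This gives ratio at most $\tau$ for $V$ on all Visitall problems. ∎

### C.3 Proof of Part 3

Use Driverlog states that satisfy the usual invariants and have one driver and no packages, with every road also a footpath. The driver's position is its own location or that of the truck it is driving. Every applicable action involves the driver, so an action of an equivalent model again moves it along a walk among at most $k$ locations.

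A position is now plain if the driver is on foot, the locations within distance $k$ form a path centred on it, and none of them has a truck or a road. Define $m$ and the annex as before. The claim in Section C.1 holds with the same proof, mapping driver to driver. Indeed, no atom links the remainder $R$ to the driver or to $C$.

Build the instance with single-cell junctions and with footpaths as corridors. Give each non-home junction an empty truck, whose goal is a new location one road step away. These are the only goals.

To connect the road map, add beside the corridor for $e$ a *bypass* of $3kLw(e)$ road edges. Also make the link to the annex a road, ending at a road location of the annex if there is one.

The upper bound changes only in its constants, since each truck needs four actions: board, drive, disembark and walk back. For the lower bound, the driver must reach every non-home junction to board its truck. Corridor crossings satisfy (1). A bypass crossing has at least
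$$\frac{3kLw(e)-2k}{k}\ \ge\ Lw(e)$$
inner actions, so it satisfies (1) too. Thus (a) and (b) hold, and the reduction in Section C.2 applies. ∎

## Appendix D. Proof of Theorem 3

**The ratios approach one.** Fix $K$. Add all macros of length at most $K$ with at most one `visited` atom among their add effects. If $n$ cells are unvisited, every plan of this model has at least $n$ actions.

The map has at most $2n$ cells, so a depth-first walk visits them all in fewer than $4n$ moves. Cut the walk after each newly visited cell, and discard what follows the last one. Divide each of the $n$ pieces into as few parts of length at most $K$ as possible. Each part is an added macro, and there are at most $n+4n/K$ parts. The ratio is at most $1+4/K$.

**No model has ratio one.** Karpinski and Schmied (2015, Theorem 4) prove that approximating $\mathrm{tsp}(G)$ within any factor below $1153/1152$ is NP-hard for unit-weight cubic graphs. Suppose that $M\equiv V$ has ratio one on $\mathcal V_{1/2}$. Fix $\eta>0$, and construct $I$ from such a graph as in Section C.1, with $H$ a triangle.

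Let $I$ have $N$ cells. Attach at home a path of $N+2$ edges, and start the robot at its far end. Leave the other $N+1$ new cells unvisited. The resulting problem lies in $\mathcal V_{1/2}$, and its map is again a network.

Let $g$ be the least number of $M$-actions that bring the robot within distance $k$ of home. The reduction does not need to compute $g$. Until the robot is that close, its actions change only the attached path. It can then reach home with at most $ck$ more actions, having visited the whole path. By Lemma 3(a), the optimal length is at most
$$g+ck+(1+\eta)\Lambda\,\mathrm{tsp}(G).$$

The first $g$ actions of any plan stay on the attached path, so none is inner. By (2), a plan of length $T$ yields a tour of weight $W$ with
$$T\ge g+\frac{\Lambda W}{1+\eta}.$$
For a $(1+\eta)$-approximate plan, the two inequalities give
$$\frac{\Lambda W}{1+\eta}\le \eta g+(1+\eta)ck+(1+\eta)^2\Lambda\,\mathrm{tsp}(G).$$

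Since $G$ is cubic, $w(G)\le\frac32\mathrm{tsp}(G)$. For large $L$, Lemma 3(c) therefore gives $g\le c(N+2)\le5cm\Lambda\,\mathrm{tsp}(G)$, and we also have $ck\le\eta\Lambda$. Hence
$$W\le(1+\eta)\bigl(5cm\eta+\eta(1+\eta)+(1+\eta)^2\bigr)\,\mathrm{tsp}(G).$$
The constants $c$ and $m$ do not depend on $\eta$. For small $\eta$ the factor is below $1153/1152$, a contradiction. ∎

## Appendix E. Proof of Theorem 4

Redeeming a private ticket for every wanted item is a 3-approximation in the original model.

For the lower bound we use maximum three-dimensional matching in which each element lies in at least one and at most three triples. There is a constant $\delta\in(0,1)$ such that finding $(1-\delta)\nu$ disjoint triples is NP-hard, where $\nu$ is the optimum (Kann, 1991; Arora et al., 1998). With $n$ elements there are at least $n/3$ triples, and each meets at most six others. Thus $\nu\ge n/21$.

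**The fastest action.** Fix an equivalent model $M$. Let $m\ge1$ be the largest number of tickets that one action of $M$ redeems in a legal state. Choose a state $s_0$ and an action $a_0$ attaining it.

By Lemma 2, $a_0$ has exactly the effect of $m$ redemptions. Call these $m$ tickets and their $3m$ distinct open items the *core* of $s_0$. Legality determines all atoms over the core.

**The instance.** Create an open, wanted item for each element, and a free ticket for each triple. Give each element a private ticket with two new items. Call all these tickets *basic*.

For every ordered $m$-tuple of basic tickets with pairwise disjoint triples, add a copy of $s_0$. Identify its core with these tickets and their items, and make its other objects new. Protect every new ticket that is unused. The problem has polynomial size and belongs to $\mathcal T$.

**The bounds.** No action restores a ticket, so a plan redeems only basic tickets, and their triples are disjoint. If $j$ of them come from the matching instance, then $n-3j$ are private. The plan therefore has at least $(n-2j)/m$ actions.

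Conversely, take an optimal matching together with private tickets for the remaining elements. Divide these $n-2\nu$ tickets into groups of $m$. Each full group can be redeemed by the copy of $a_0$ built for it. That action is still applicable, because other groups change only atoms over their own cores. The remaining tickets cost fewer than $cm$ actions. The optimum is thus at most $(n-2\nu)/m+cm$.

For $\varepsilon\le1$, a $(1+\varepsilon)$-approximation consequently gives
$$n-2j\le(1+\varepsilon)(n-2\nu+cm^2),$$
and so
$$j\ge\nu-\frac{\varepsilon n}{2}-cm^2\ge(1-11\varepsilon)\nu-cm^2 .$$
Take $\varepsilon=\delta/22$. Then $j\ge(1-\delta)\nu$ whenever $\nu\ge2cm^2/\delta$. The other instances have bounded size and can be solved exactly. Hence every equivalent model has ratio at least $1+\delta/22$. ∎

## Appendix F. Proof of Theorem 5

### F.1 The tractable cases

If shortest plans have bounded length in $D$, they have bounded length in every equivalent model by Lemma 2. Exhaustive search then takes polynomial time.

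Suppose that all predicates have arity at most one. Colour each object by the predicates it satisfies in the current state and in the target. The nullary atoms and the colour counts determine the state up to a permutation that preserves the target. There are polynomially many such descriptions. Breadth-first search that keeps one state per description therefore finds a shortest plan in polynomial time.

### F.2 The hard case

Let $E$ be a predicate of arity at least two. A sufficiently long shortest plan passes through two distinct states $v$ and $v'$ with the same nullary atoms. Let $\pi$ lead from $v$ to $v'$, and let $A$ be the underlying set of objects, which is nonempty.

Let $Z$ contain the non-nullary atoms whose last occurrence as an effect in $\pi$ is a deletion. Put $u=v\cup Z$. Then $\pi$ is applicable in $u$, and $\gamma(u,\pi)=v'$. The states $u$ and $v'$ differ in exactly
$$d=|Z|+|v'\setminus u|\ge1$$
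atoms, none of them nullary.

**The macro.** Choose a multiple $j$ of three that exceeds the number of effects of every operator of $D$. Let $U$ consist of $j$ copies of $u$ on disjoint copies of $A$, sharing their nullary atoms. Add a new object $z$ and the atom $E(z,y,\dots,y)$ for every object $y$ in those copies.

The $j$ copies of $\pi$ are applicable in succession, since each restores the nullary atoms. Add the operator $\mathrm{macro}(U,\pi_1\cdots\pi_j)$, with all objects of $U$ as parameters. It has exactly $jd$ non-nullary effects, and every old operator has fewer.

**The reduction.** Exact cover by 3-sets is NP-complete (Garey & Johnson, 1979). Replacing each element by $j/3$ twins shows the same for $j$-sets. Take an instance with $n$ elements, where $j$ divides $n$.

The initial state has one copy of $u$ for each element. For each set $S$ it has an object $z_S$, with $E(z_S,y,\dots,y)$ true for all objects $y$ in the copies belonging to $S$. The target replaces every copy of $u$ by $v'$. This problem lies in $\mathcal A(D)$, and an exact cover gives a plan of length $n/j$.

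Conversely, the initial state and the target differ in $nd$ atoms. In a plan of length at most $n/j$, each action must change $jd$ of these atoms. No such atom is changed twice, and no other non-nullary atom is changed at all. In particular, every action is an instance of the macro.

The object bound to $z$ must satisfy $E(z,y,\dots,y)$ for $j|A|$ distinct objects $y$. An object inside a copy does so for at most $|A|$ objects. Hence $z$ is bound to some $z_S$, and the other parameters are bound to exactly the objects in the copies belonging to $S$.

Only $jd$ atoms over those objects need to change, so this action changes all of them. The sets used by different actions are therefore disjoint, and they form an exact cover. ∎

## Appendix G. Proof of Corollary 6

Helmert (2003) shows that Gripper and Movie are tractable, and that plan existence is NP-hard in FreeCell, Mystery and Mystery′. A polynomial-time planner for the solvable problems of an equivalent model would decide plan existence: run it within its time bound and check its output. Theorems 1 and 2 give the middle rows.

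For Rovers and Grid, Lemma 2 reduces the claim to the original models. Their approximability is studied by Helmert et al. (2006), and we include short reductions only for completeness. Set cover has no polynomial-time constant-factor approximation unless P = NP (Raz & Safra, 1997). Take an instance with $n$ elements and $p$ sets.

**Rovers.** Put the lander at a hub, and create a waypoint with a soil sample for each element. Make all waypoints mutually visible. For each set, create a rover equipped for soil analysis at the end of a private path of $n$ edges to the hub. It can traverse this path and the edges between the hub and the elements of its set. The goal is to communicate all soil data.

A cover of size $j$ gives a plan with at most $jn+5n\le6jn$ actions. In a plan of length $T$, the rovers that take samples give a cover of size at most $T/n$.

**Grid.** Construct a rectangular room with one chamber for each element, surrounded by connected open space. A chamber is a row of $p$ open cells enclosed by locked cells. The lock above its $i$-th cell has shape $i$ if the element belongs to set $i$. All other locks have a shape that no key fits. Each chamber holds a key that fits no lock and must be brought to the robot's starting cell in the open space.

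Let the room have $N$ cells. Extend it by $nN$ open columns, and put one key of each shape $1,\dots,p$ in the last column.

A cover of size $j$ gives a plan with $O(jnN)$ actions. Conversely, the keys used for unlocking give a cover. The robot carries one key at a time and must carry each of them for at least $nN$ moves. A plan of length $T$ therefore gives a cover of size at most $T/(nN)$.

In both domains, a constant planning ratio would give a constant ratio for set cover. ∎
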